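\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sp}{\operatorname{Sp}}
\newcommand{\ev}[1]{\mathsf{#1}}

\title{\bf Solvable Groupings of Identical Agents\\ in Supervisory Control with Partial Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study partially observed discrete-event systems made of $n$ copies of one template, with no shared events and with a regular specification on the template events. The agents are divided into groups of sizes $\lambda_1,\dots,\lambda_l$, and relabeling prevents the supervisor from telling apart the members of a group. Let $N=\prod_i(\lambda_i+1)$. We characterize the sets of groupings, over all $n$, on which a fixed template and specification admit a safe and nonblocking supervisor. They are exactly the sets that are closed under splitting groups and decidable in time $2^{N^{O(1)}}$. For prefix-closed specifications, the sets of groupings on which a fixed safe scalable supervisor is not maximally permissive are exactly those that are closed under splitting groups and decidable in space $N^{O(1)}$. In particular, for one fixed template and specification, deciding whether a monolithic supervisor exists requires time doubly exponential in $n$, and every such supervisor has at least $2^{2^n}$ states. These bounds use no complexity assumption.
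\end{abstract}

\section{Introduction}

Production lines and vehicle fleets are often built from many copies of one component, and a designer would like the effort of controlling them not to grow with the number of copies. In multi-agent discrete-event systems (DES) this is attempted by \emph{relabeling}. The agents are divided into groups, and corresponding events within a group receive a common name. A supervisor that uses the new names has less to keep track of, but it also sees less and acts less selectively. Two questions follow. For which numbers of agents and which groups does a supervisor still exist? How much computation does the similarity of the agents save?

Isomorphic modules with shared events were studied by Rohloff and Lafortune \cite{RL}, and symmetry reduction in synthesis by Eyzell and Cury \cite{EC}. Liu, Cai and Li \cite{LCL} used relabeling to obtain, under sufficient conditions, \emph{scalable} supervisors, which do not depend on the number of agents. Our starting point is the work of Liu, Komenda and Li \cite{LKL}, who carried this method over to partial observation and proposed sufficient conditions for safety and maximal permissiveness. Masopust \cite{Mas} recently proved that one of these conditions, relabeling observation consistency, is PSPACE-complete for an explicitly given plant, and that disjoint agent alphabets do not guarantee it. These results concern particular conditions. They do not determine how the control problem itself can depend on the population and on the relabeling.

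This paper determines that dependence for copies of one template with no shared events, a regular specification on template events, and deterministic supervisors. For a list $\lambda$ of group sizes with sum $n$, the relevant parameter is $N(\lambda)=\prod_i(\lambda_i+1)$. It ranges from $n+1$, when all agents are anonymous, to $2^n$, when each has its own name.

Firstly, we consider the set of groupings for which a safe and nonblocking supervisor exists. This set is closed under splitting groups, and it is decidable in time $2^{N^{O(1)}}$. We prove that it obeys no other constraint: every such set comes from a single template and specification (Theorem~\ref{thm:main}). Secondly, for prefix-closed specifications we prove the analogous characterization, with space $N^{O(1)}$, of the groupings at which a safe scalable supervisor is not maximally permissive (Theorem~\ref{thm:perm}). Finally, we obtain unconditional lower bounds. Under complete observation, symmetry makes the existence of a monolithic supervisor decidable in time polynomial in $n$. Under partial observation, the time and the supervisor size are doubly exponential in $n$ for some fixed template and specification. In the worst case the cost therefore has the same form as if the symmetry were ignored.

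Several ingredients are borrowed. Describing the solvable sizes of a problem by a complexity class goes back to the theorem of Jones and Selman on first-order spectra \cite{JS}. Checking a long computation at one secretly chosen tape cell is Reif's technique \cite{Reif}. Storing a counter in a population is standard for population protocols \cite{AADFP}, whose power is known to grow with the number of identifiers available to the agents \cite{BCR}. In our setting neither the agents nor the specification can read identifiers or group names. The new step is a fully symmetric specification that forces the supervisor to exhibit a grouping that it can really distinguish, and then uses this grouping both as memory and as the input of a computation.

Section~\ref{sec:pre} fixes the model. Section~\ref{sec:exist} treats the existence of supervisors and Section~\ref{sec:perm} maximal permissiveness. Section~\ref{sec:ref} contains the construction on which both rely, and Section~\ref{sec:concl} concludes.

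\section{Preliminaries}\label{sec:pre}

A \emph{generator} $\bG$ is a finite automaton with a partial deterministic transition function. Its closed and marked languages are $L(\bG)$ and $L_m(\bG)$. A \emph{template problem} $\Pi=(\bH,\bF,T_c,T_o)$ consists of a \emph{template} generator $\bH$ with state set $Q$, a \emph{specification} generator $\bF$ with state set $Z$, both over an event set $T$, and the sets $T_c,T_o\subseteq T$ of controllable and observable events.

Write $[n]=\{1,\dots,n\}$. The plant $\bG_n$ is the synchronous product of $n\ge1$ agents, where agent $j$ is a copy of $\bH$ with each event $\tau$ renamed to $(\tau,j)$. The map $R(\tau,j)=\tau$ forgets the agent, and the natural projection $P$ erases $(\tau,j)$ when $\tau\notin T_o$. The specification of the plant is $R^{-1}(\bF)$. Thus the normality assumption (A2) and the disjointness assumption (SEF) of \cite{LKL} hold throughout.

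A \emph{grouping} is a nonempty list $\lambda=(\lambda_1,\dots,\lambda_l)$ of positive integers. It divides $n=\sum_i\lambda_i$ agents into consecutive groups of these sizes. Sets of groupings are always understood to be invariant under reordering the list. Put
\[
N(\lambda)=\prod_{i=1}^l(\lambda_i+1),\qquad\text{so that}\qquad \max(n+1,2^l)\le N(\lambda)\le 2^n .
\]
The relabeling $R_\lambda$ maps $(\tau,j)$ to the \emph{label} $(\tau,i)$, where $i$ is the group of agent $j$. A label inherits the controllability and observability of $\tau$.

A \emph{pattern} is a set of labels that contains all uncontrollable ones. A \emph{$\lambda$-supervisor} $S$ assigns a pattern to each string of observable labels. The \emph{observation} of a string $s$ is $R_\lambda P(s)$. The closed loop $L(S/\bG_n)$ contains $\eps$, and it contains $s\sigma$ if and only if it contains $s$, $s\sigma\in L(\bG_n)$, and $R_\lambda(\sigma)\in S(R_\lambda P(s))$. We call $S$ \emph{safe} if $R(L(S/\bG_n))\subseteq L(\bF)$. We call it \emph{valid} if it is safe and nonblocking, that is, if every closed-loop string also extends to a closed-loop string in $L_m(\bG_n)\cap R^{-1}(L_m(\bF))$. The number of states of $S$ is the least number of states of a Moore machine that computes it, and may be infinite.

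The \emph{spectrum} of $\Pi$ is
\[
\Sp(\Pi)=\{\lambda\mid\text{a valid $\lambda$-supervisor exists}\}.
\]
The supervisor may depend on $\lambda$. For $\lambda=(n)$ it is called \emph{anonymous}. For $\lambda=1^n=(1,\dots,1)$ it is an ordinary \emph{monolithic} supervisor under partial observation. A grouping $\mu$ \emph{refines} $\lambda$ if $\lambda$ is obtained from $\mu$ by merging and reordering groups. A member of a set $X$ is \emph{coarsest} if it refines no member of $X$ other than its own reorderings.

\begin{lemma}\label{lem:refine}
If $\mu$ refines $\lambda$, then, after renumbering the agents, the closed loop of every $\lambda$-supervisor is the closed loop of a $\mu$-supervisor.
\end{lemma}
\begin{proof}
Renumber so that each group of $\mu$ lies in a group of $\lambda$. Then $R_\lambda=h\circ R_\mu$ for a map $h$ on labels, and $o\mapsto h^{-1}(S(h(o)))$ has the same closed loop as $S$.
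\end{proof}

We use alternating Turing machines in the following form. A \emph{machine} $\M$ comes with an integer $k\ge2$. On a grouping $\nu=(\nu_1,\dots,\nu_r)$ it works on one tape of exactly $m=N(\nu)^k$ cells, whose ends it can detect. Initially the tape holds
\[
\operatorname{code}(\nu)=0^{\nu_1-1}1\,0^{\nu_2-1}1\cdots0^{\nu_r-1}1
\]
followed by blanks, and the head is on the first cell. A configuration is a word of length $m$ over a finite alphabet $\Delta$, with the state attached to the scanned symbol. A step is determined by two bits $e$ and $b$, where $e$ resolves an existential choice and $b$ a universal one. Symbol $p$ of the next configuration is a fixed function $\rho$ of $e$, $b$, and symbols $p-1,p,p+1$ of the current one, with an end marker in place of a missing neighbor. Every computation reaches the accepting or the rejecting state, after which the configuration repeats forever.

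\begin{lemma}\label{lem:machine}
If a set $X$ of groupings is decidable in time $2^{N(\nu)^{O(1)}}$, then some machine accepts exactly the members of $X$. If $X$ is decidable in space $N(\nu)^{O(1)}$, the machine can be taken deterministic. In both cases we may assume that every computation starts with $2^m$ distinct nonhalting configurations.
\end{lemma}
\begin{proof}
Choose $k$ so that the time is $O(2^m)$, respectively the space is $O(m)$. Deterministic time $2^{O(m)}$ equals alternating space $O(m)$ \cite{CKS}. Tape compression reduces the space to $m$ cells, and a step counter makes every branch halt. For the last assertion, let the machine first run an $m$-bit counter on an additional track.
\end{proof}

\section{Existence of a Supervisor under Partial Observation}\label{sec:exist}

Our main result describes all spectra.

\begin{theorem}\label{thm:main}
A set $X$ of groupings is the spectrum of a template problem if and only if
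\begin{itemize}
\item[(i)] every refinement of a member of $X$ belongs to $X$, and
\item[(ii)] membership of $\lambda$ in $X$ is decidable in time $2^{N(\lambda)^{O(1)}}$.
\end{itemize}
If (i) and (ii) hold, the problem can be chosen so that $T_c\subseteq T_o$, all template states are marked, and, for every coarsest $\lambda\in X$, every valid $\lambda$-supervisor has at least $2^{N(\lambda)}$ states.
\end{theorem}

Condition (i) is necessary by Lemma~\ref{lem:refine}. We prove the necessity of (ii) first and the converse afterwards.

\subsection{Synthesis for a given grouping}

Nonblocking synthesis under partial observation is solvable in exponential time by working with state estimates \cite{YL}. We apply this approach to numbers of agents. The resulting automaton is nondeterministic, so we include the argument. Fix $\Pi$ and write $N=N(\lambda)$.

\smallskip
\noindent(P1) Complete $\bF$ with an absorbing unmarked state $\bot$. A \emph{count state} records the state of $\bF$ and the number of agents of each group in each template state. There are at most $K=(|Z|+1)N^{|Q|}$ count states. A transition with label $(\tau,i)$ moves $\bF$ and one agent of group $i$ along $\tau$. A count state is marked if $\bF$ and all agents are in marked states. Let $x_0$ be the initial count state.

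\smallskip
\noindent(P2) Form all \emph{nodes} $v=(B,\gamma)$, where $B$ is a nonempty set of count states and $\gamma$ is a pattern. Let $[v]$ be the set of states reachable from $B$ by unobservable labels in $\gamma$. For an observable $\sigma\in\gamma$, let $B(v,\sigma)$ be the set reached from $[v]$ by one $\sigma$-transition. Every node with first component $B(v,\sigma)$ is a \emph{$\sigma$-successor} of $v$.

\smallskip
\noindent(P3) For a set $W$ of nodes, form a graph on the pairs $(v,x)$ with $v\in W$ and $x\in[v]$. Consider a transition $x\to x'$ whose label $\sigma$ is enabled by $v$. If $\sigma$ is unobservable, it gives an edge to $(v,x')$. Otherwise it gives an edge to $(v',x')$ for each $\sigma$-successor $v'\in W$. Call $W$ \emph{good} if, for every $v\in W$,
\begin{itemize}
\item[(a)] $W$ contains a $\sigma$-successor of $v$ whenever $B(v,\sigma)\ne\emptyset$, and
\item[(b)] from each pair $(v,x)$ a pair with a marked count state is reachable.
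\end{itemize}
Compute the largest good set $W$ by repeatedly deleting nodes that violate (a) or (b).

\smallskip
\noindent(P4) Answer yes if and only if $W$ contains a node $(\{x_0\},\gamma)$.

\begin{proposition}\label{prop:upper}
For a fixed $\Pi$, steps (P1)--(P4) decide whether $\lambda\in\Sp(\Pi)$ in time $2^{N^{O(1)}}$. If so, a valid $\lambda$-supervisor with $2^{N^{O(1)}}$ states can be constructed.
\end{proposition}
\begin{proof}
There are at most $2^K2^{|T|l}$ nodes, which gives the time bound. Passing from states of the plant and $\bF$ to count states is a bisimulation with respect to labels and marking. Since $\bot$ is absorbing and unmarked, a supervisor is valid if and only if it makes the automaton of count states nonblocking.

Let $S$ be valid. For the observations of its closed loop put $v_\eps=(\{x_0\},S(\eps))$ and $v_{o\sigma}=(B(v_o,\sigma),S(o\sigma))$. Then $[v_o]$ is the set of count states reached by closed-loop strings with observation $o$. Hence these nodes form a good set, and the answer is yes.

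Conversely, suppose the answer is yes. A \emph{plan} is a finite tree whose vertices carry nodes of $W$. Each vertex has at most one $\sigma$-child for each observable label $\sigma$, and this child carries a $\sigma$-successor. A run \emph{follows} the plan if it uses only labels enabled at the current vertex and passes to the $\sigma$-child at each observable $\sigma$. It \emph{exits} if that child is missing. By (b), from any $x\in[v]$, enabled unobservable transitions lead to a marked state or to an enabled observable transition. As plans are finite, we obtain:
\begin{itemize}
\item[$(*)$] from every vertex, with node $v$, and every $x\in[v]$, some run that follows the plan reaches a marked state or exits.
\end{itemize}

For $v\in W$ build a plan $D_v$ by starting with the root $v$ and treating the states $x\in[v]$ one at a time. If the run given by $(*)$ exits by $\sigma$ into $x'$, add a $\sigma$-child $v'\in W$, using (a). Below it add the branch given by a shortest path from $(v',x')$ to a marked state, using (b). Earlier runs are not affected. In the end every $x\in[v]$ can reach a marked state within $D_v$, and $D_v$ has $O(K^2|W|)$ vertices.

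The supervisor starts with the plan of a node $(\{x_0\},\gamma)\in W$. On an exit by $\sigma$ it moves to the root of $D_{v'}$ for a $\sigma$-successor $v'\in W$. By $(*)$, every closed-loop string can be continued to a marked state or to a root, and from a root a marked state is reachable. So the supervisor is valid.
\end{proof}

\begin{remark}\label{rem:complete}
If $T_o=T$ and $\lambda=1^n$, the supervisor knows the current state. The usual iteration then removes states that block or can be left uncontrollably for a removed state. Each iterate is invariant under permutations of the agents, so the iteration can be run on the at most $(|Z|+1)(n+1)^{|Q|}$ orbits. This is the familiar symmetry reduction (cf.\ \cite{EC}), and it takes time polynomial in $n$.
\end{remark}

\subsection{Realization of a prescribed spectrum}

We first describe the interaction that the specification will impose.

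\begin{definition}
A \emph{referee} consists of finite sets $U$ of states, $C$ of cell contents and $A$ of announcements, initial elements $u_0\in U$ and $c_0\in C$, relations $\Theta_0,\Theta_1$ on $U\times C$ under which every pair has a successor, and a partial map $\alpha:U\times A\times\{0,1\}\to U$.
\end{definition}

Fix a grouping $\lambda$ of $n$ agents. A \emph{sweep} is a sequence of $n$ \emph{visits} $(i,f)$, where $f\in\{0,1\}$ is a flag and group $i$ occurs $\lambda_i$ times. A \emph{round} consists of a sweep, an announcement $a\in A$ and an \emph{answer} $b\in\{0,1\}$. A \emph{transcript} is a nonempty finite sequence of rounds, numbered from $0$.

In an \emph{execution} of a transcript the referee starts in $u_0$, and every agent carries a cell, initially $c_0$. Each visit $(i,f)$ is assigned an agent of group $i$ not yet visited in this sweep. The pair formed by the referee's state and that agent's cell is then replaced by any $\Theta_f$-successor. At the end of a round the state $u$ becomes $\alpha(u,a,b)$. If this value is undefined, the referee \emph{objects}. A transcript is \emph{clean} if there is no objection in any of its executions.

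The first visit of a sweep and every visit with flag $1$ open a new \emph{segment}. The \emph{shape} of a transcript is the list $\nu$ of the segment lengths in sweep $0$. A transcript is \emph{orderly} if every sweep visits the groups $1,\dots,l$ in this order, with one segment for each group. Its shape is then $\lambda$.

Let $\M$ be a machine and $A=\Delta\times\{0,1\}$. Write $(w_t,e_t)$ and $b_t$ for the announcement and answer of round $t$. Let $\nu$ be the shape and $m=N(\nu)^k$. Let $\kappa_0$ be the initial configuration on $\nu$, and let $\kappa_{j+1}$ be the successor of $\kappa_j$ under $(e_t,b_t)$ with $t=jm+m-1$. The transcript is \emph{correct} if $w_0w_1\cdots$ is a prefix of $\kappa_0\kappa_1\cdots$ and no $w_t$ contains the rejecting state.

\begin{proposition}\label{prop:referee}
For every machine there is a referee such that, for every grouping $\lambda$,
\begin{itemize}
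\item[(i)] every orderly correct transcript is clean, and
\item[(ii)] every clean transcript with at least two rounds is correct, and $\lambda$ refines its shape.
\end{itemize}
\end{proposition}

The proof is given in Section~\ref{sec:ref}. We now turn a referee into a template problem. With $\pi,f\in\{0,1\}$, the events are:
\begin{itemize}
\item controllable and observable: $\ev{in}_{\pi,f}$ and the announcements $a\in A$;
\item uncontrollable and observable: $\ev{out}$, $\ev{quit}$ and the answers $0,1$;
\item uncontrollable and unobservable: $\ev{late}_\pi$ and all \emph{steps} $(u,c,u',c')\in(U\times C)^2$.
\end{itemize}
A template state consists of a parity $\pi$, a cell content and a phase. All states are marked, and $(0,c_0,\mathrm{idle})$ is initial. The transitions are
\[
(\pi,c,\mathrm{idle})\xrightarrow{\ev{in}_{\pi,f}}(\pi,c,\mathrm{busy})
\xrightarrow{(u,c,u',c')}(\pi,c',\mathrm{done})
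\xrightarrow{\ev{out}}(1-\pi,c',\mathrm{idle}).
\]
In addition, $\ev{late}_\pi$ is a self-loop at $(\pi,c,\mathrm{idle})$. Announcements, answers and $\ev{quit}$ are self-loops at every state.

The specification $\bF$ starts in $\mathrm{sweep}(0,u_0)$. Its only marked state is $\top$, where every event is a self-loop. Its other transitions are
\begin{align*}
\mathrm{sweep}(\pi,u)&\xrightarrow{\ev{in}_{\pi,f}}\mathrm{visit}(\pi,u,f),\\
\mathrm{visit}(\pi,u,f)&\xrightarrow{(u,c,u',c')}\mathrm{visit}(\pi,u',f)&&\text{if }(u,c)\,\Theta_f\,(u',c'),\\
\mathrm{visit}(\pi,u,f)&\xrightarrow{\text{any other step}}\top,\\
\mathrm{visit}(\pi,u,f)&\xrightarrow{\ev{out}}\mathrm{sweep}(\pi,u),\\
\mathrm{sweep}(\pi,u)&\xrightarrow{a}\mathrm{ask}(\pi,u,a),\\
\mathrm{ask}(\pi,u,a)&\xrightarrow{b}\mathrm{sweep}(1-\pi,\alpha(u,a,b)),\\
\mathrm{ask}(\pi,u,a)&\xrightarrow{\ev{quit}}\top.
\end{align*}
At $\mathrm{ask}(\pi,u,a)$ the event $\ev{late}_\pi$ is undefined, and so is an answer $b$ for which $\alpha(u,a,b)$ is undefined. All remaining controllable events are undefined, and all remaining uncontrollable events are self-loops.

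In a round of parity $\pi$, the agents of parity $\pi$ are those not yet visited. Hence no agent can be visited twice. If an announcement is made before all agents have been visited, then $\ev{late}_\pi$ can violate the specification. Until it reaches $\top$, therefore, a safe closed loop performs executions of transcripts, interleaved with self-loops.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Necessity follows from Lemma~\ref{lem:refine} and Proposition~\ref{prop:upper}. Let $X$ satisfy (i) and (ii). Take $\M$ from Lemma~\ref{lem:machine}, its referee from Proposition~\ref{prop:referee}, and the problem $\Pi$ just constructed.

\emph{Proof that $X\subseteq\Sp(\Pi)$.} Let $\lambda\in X$. The supervisor follows the rounds through its observations and ignores any answer or $\ev{quit}$ that comes out of turn. It enables one controllable label at a time, and none while it waits for $\ev{out}$ or for an answer. In this way it performs orderly sweeps and announces the computation of $\M$ on $\lambda$. It chooses the bits $e_t$ by an accepting strategy of $\M$, so the rejecting state never appears. All resulting transcripts are clean by Proposition~\ref{prop:referee}(i), and all sweeps are complete. Thus no violation occurs before $\top$, and none is possible afterwards. From any state other than $\top$, the current round can be continued to its announcement, and then $\ev{quit}$ leads to $\top$. The supervisor is valid.

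\emph{Proof that $\Sp(\Pi)\subseteq X$.} Let $S$ be a valid $\lambda$-supervisor. We build a transcript visit by visit, together with an observation $o$. The invariant is that \emph{every} execution of the part built so far is realized by a closed-loop string with observation $o$, after which all agents are idle and $\bF$ is in a state $\mathrm{sweep}(\pi,u)$. The parity $\pi$ and the number of unvisited agents in each group are the same in all executions.

In this situation the state is unmarked, and every possible uncontrollable event is a self-loop of both $\bG_n$ and $\bF$. Since $S$ is nonblocking, some string of such self-loops is followed in the closed loop by a controllable event. The unobservable self-loops can be omitted. Which strings of labels of this form are available depends only on the future behavior of $S$ after $o$, on $\pi$, and on the numbers of unvisited agents. We take the first one in a fixed order. It is available in every execution. By safety, its last label is of one of two kinds.
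\begin{itemize}
\item It is $(\ev{in}_{\pi,f},i)$. Any unvisited agent of group $i$ can execute it. Any step allowed by $\Theta_f$, and then $\ev{out}$, can follow uncontrollably. All these choices have the same observation, so appending the visit $(i,f)$ preserves the invariant.
\item It is an announcement $a$. The sweep is complete, since otherwise $\ev{late}_\pi$ would violate safety. We let agent $1$ give an answer $b$ of our choice. By safety, $\alpha(u,a,b)$ is defined in every execution.
\end{itemize}
A round has at most $n$ visits. So we obtain arbitrarily long clean transcripts in which we choose each answer after seeing the announcement. Their shape $\nu$ is fixed before the first answer. By Proposition~\ref{prop:referee}(ii), they are correct and $\lambda$ refines $\nu$. If $\M$ rejected $\nu$, we could choose the answers so that the computation reaches the rejecting state, contrary to correctness. Hence $\nu\in X$, and $\lambda\in X$ by (i).

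\emph{The number of states.} If $\lambda$ is coarsest in $X$, then $\nu$ is a reordering of $\lambda$ and $m=N(\lambda)^k\ge N(\lambda)+1$. Repeat the construction with all answers equal to $0$. The state of $S$ and the parity at the start of a round determine all later announcements. At round $jm$ they therefore determine $\kappa_j$. The first $2^m$ configurations are distinct, so $S$ has at least $2^{m-1}\ge2^{N(\lambda)}$ states.
\end{proof}

The two extreme groupings give the following comparison.

\begin{corollary}\label{cor:extreme}
\begin{itemize}
\item[(a)] Let $Y_1,Y_2\subseteq\{2,3,\dots\}$. Some template problem has, among $n\ge2$, a valid anonymous supervisor exactly for $n\in Y_1$ and a valid monolithic supervisor exactly for $n\in Y_2$ if and only if $Y_1\subseteq Y_2$, the set $Y_1$ is decidable in time $2^{n^{O(1)}}$, and $Y_2$ is decidable in time $2^{2^{O(n)}}$.
\item[(b)] There is a template problem for which no Turing machine decides in time $O(2^{2^n})$ whether $n$ agents have a valid monolithic supervisor, and for which every such supervisor has at least $2^{2^n}$ states.
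\end{itemize}
\end{corollary}
\begin{proof}
We have $N((n))=n+1$ and $N(1^n)=2^n$, which gives necessity in (a). For sufficiency, let $X$ consist of all groupings with sum in $Y_1$ and all $1^n$ with $n\in Y_2$.

For (b), define $Y$ by diagonalization. On input $n$, simulate for $2^{2^{2n}}$ steps the Turing machine whose index is the exponent of $2$ in $n$, and put $n$ in $Y$ unless it accepts $n$. Then $Y$ is decidable in time $2^{2^{O(n)}}$ but not in time $O(2^{2^n})$. Apply Theorem~\ref{thm:main} to $X=\{1^n\mid n\in Y\}$, all of whose members are coarsest.
\end{proof}

\begin{example}
Each of the following behaviors is exhibited by one fixed template and specification.
\begin{enumerate}
\item A valid monolithic supervisor exists for every $n\ge2$, and an anonymous one exactly when $n$ is prime.
\item A valid supervisor exists exactly when there are at least $\sqrt n$ groups. Any other threshold computable in time $2^{n^{O(1)}}$ is possible as well.
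\item A valid supervisor exists exactly when the groups can be collected into two teams of equal size. Six agents can then be controlled in groups $(3,3)$, but not in groups $(2,2,2)$, although the latter uses more labels.
\end{enumerate}
\end{example}

\section{Maximal Permissiveness of a Scalable Supervisor}\label{sec:perm}

In this section all states are marked, as under assumption (A1) of \cite{LKL}, so only safety matters. A \emph{scalable supervisor} is one finite Moore machine that reads events of $T_o$, enables events of $T$, and is used as an anonymous supervisor for every $n$. Let $S$ be scalable and safe for every $n$. It is \emph{maximally permissive at $\lambda$} if $L(S'/\bG_n)\subseteq L(S/\bG_n)$ for every safe $\lambda$-supervisor $S'$. Thus we compare with all safe supervisors, whereas \cite{LKL} compares with the supremal relatively observable sublanguage. The \emph{loss set} of $S$ consists of the groupings at which it is not maximally permissive.

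\begin{theorem}\label{thm:perm}
The following are equivalent for a set $X$ of groupings.
\begin{itemize}
\item[(i)] In some template problem with all states marked, $X$ is the loss set of a scalable supervisor that is safe for every $n$.
\item[(ii)] $X$ is closed under refinement and decidable in space $N(\lambda)^{O(1)}$.
\end{itemize}
In (i) the problem can be chosen with a single controllable event, and the supervisor with a single state.
\end{theorem}

In particular, the numbers $n$ for which a one-state safe scalable supervisor is as permissive as every safe monolithic one can form any set decidable in space $2^{O(n)}$.

We need a variant of the previous construction. Let $\M$ be a deterministic machine. Call a transcript \emph{accepting} if some symbol announced after round $0$ contains the accepting state. Add a bit to the referee's state that records this. Then change the template problem as follows.
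\begin{itemize}
\item Remove $\ev{quit}$, make all events uncontrollable, and mark all states.
\item Send all undefined transitions of $\bF$ to a new absorbing state $\mathrm{bad}$.
\item Add an observable controllable event $\ev{stop}$, which is a self-loop at every template state. In $\bF$ it leads to $\top$. It is defined only at $\top$ and at those states $\mathrm{sweep}(\pi,u)$ in which the new bit is set.
\end{itemize}
The only possible violation is now an occurrence of $\ev{stop}$. An observation $o$ of the plant that does not contain $\ev{stop}$ is \emph{permitted} if every plant string with observation $o$ leads $\bF$ to a state where $\ev{stop}$ is defined. All these strings are uncontrollable. Hence a safe supervisor can enable $\ev{stop}$ after $o$ only if $o$ is permitted. Conversely, enabling $\ev{stop}$ after every permitted observation, and always once it has occurred, is safe. This defines a greatest safe $\lambda$-supervisor.

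\begin{lemma}\label{lem:permitted}
\begin{itemize}
\item[(a)] An observation that spells out an orderly, correct and accepting transcript is permitted.
\item[(b)] If $o$ is permitted, then its complete rounds form a clean and accepting transcript.
\end{itemize}
\end{lemma}
\begin{proof}
(a) In a plant string with this observation, each agent is visited exactly once per round, because of the parities. So $\ev{late}_\pi$ cannot occur at a state $\mathrm{ask}(\pi,u,a)$. Until it reaches $\top$, the string performs an execution of the transcript, which is clean by Proposition~\ref{prop:referee}(i). It therefore ends in $\top$ or in a sweep state with the bit set.

(b) Take a plant string with observation $o$ and delete its unobservable events. Immediately after each $\ev{in}_{\pi,f}$, insert a step of the same agent. Choose this step according to $\Theta_f$ if $\bF$ is in a visit state, and choose any possible step otherwise. The result is a plant string with observation $o$ that never reaches $\top$. Since $o$ is permitted, the string avoids $\mathrm{bad}$ and ends in a sweep state with the bit set.

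Apart from answers out of turn, $o$ thus consists of rounds followed by part of a sweep. If a sweep in these rounds were incomplete, inserting $\ev{late}_\pi$ after the announcement of the first such round would lead to $\mathrm{bad}$ without changing the observation. So the rounds form an accepting transcript. An execution that ends in an objection would also lead to $\mathrm{bad}$. It could be extended to a plant string with observation $o$, because at the end of a round all agents are idle with equal parity, and cell contents do not affect which observations can follow. Hence the transcript is clean.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:perm}]
(ii)$\Rightarrow$(i). Use a deterministic machine for $X$ from Lemma~\ref{lem:machine}, and let $S$ always disable $\ev{stop}$. Then $S$ is safe, and $\lambda$ is in its loss set if and only if a permitted observation exists. If $\lambda\in X$, one exists by Lemma~\ref{lem:permitted}(a). Conversely, if one exists, Lemma~\ref{lem:permitted}(b) gives a clean accepting transcript, which has at least two rounds. By Proposition~\ref{prop:referee}(ii), the machine accepts its shape $\nu$, and $\lambda$ refines $\nu$. Thus $\lambda\in X$.

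(i)$\Rightarrow$(ii). The closed loop of $S$ is invariant under renumbering the agents, so Lemma~\ref{lem:refine} gives closure under refinement. For the space bound we use the notation of (P1) and (P2). A count state is \emph{doomed} if a possibly empty sequence of uncontrollable transitions leads from it to $\bot$. A node $v$ is \emph{harmless} if neither $[v]$ nor any $B(v,\sigma)$ contains a doomed state.

A plant string $s$ belongs to the closed loop of some safe $\lambda$-supervisor if and only if it is enabled by a sequence of harmless nodes that starts with first component $\{x_0\}$ and passes to successors along the observation of $s$. Indeed, the nodes of a safe supervisor are harmless. Conversely, given such a sequence, use its patterns on the prefixes of the observation of $s$, and disable all controllable events elsewhere. A closed-loop string then ends in some $[v]$, or passes through some $B(v,\sigma)$ and continues uncontrollably. In both cases it avoids $\bot$.

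A nondeterministic algorithm guesses $s$ and these nodes step by step, and accepts when the next event is disabled by $S$. It stores one count state, one node and the state of $S$, which takes space $N(\lambda)^{O(1)}$. By Savitch's theorem \cite{Sav}, determinization at most squares the space.
\end{proof}

For maximally permissive control, one problem gives a lower bound at all groupings at once.

\begin{corollary}
There is a template problem with all states marked such that, for every $\lambda$, a greatest safe closed loop exists, and every $\lambda$-supervisor that achieves it has at least $2^{N(\lambda)}$ states.
\end{corollary}
\begin{proof}
Use the construction above with $X$ the set of all groupings. Let $o$ spell out a shortest orderly, correct and accepting transcript. By Lemma~\ref{lem:machine} it has more than $m2^m$ rounds, where $m\ge4$. A supervisor with the greatest safe closed loop enables $\ev{stop}$ after $o$. If it has fewer than $2^{N(\lambda)}\le 2^m$ states, it is in the same state at the start of two rounds $0<t<t'$ of equal parity. Deleting rounds $t,\dots,t'-1$ gives another observation of the plant after which it enables $\ev{stop}$. By Lemma~\ref{lem:permitted}(b) and Proposition~\ref{prop:referee}(ii), this yields a shorter correct accepting transcript of shape $\lambda$. That is impossible, since the machine is deterministic.
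\end{proof}

\section{Construction of the Referee in Proposition~\ref{prop:referee}}\label{sec:ref}

We describe the referee as a nondeterministic program with finite memory. A cell consists of a fixed number of fields, all initially $0$. At the first visit the referee chooses one of two tests. It notices the end of a segment at the next opening visit or at the end of the round, and it postpones objections to the end of the round. It may also \emph{retire}, after which it never objects.

\subsection{The segment test}

In sweep $0$ the referee selects one segment, and it retires if it has selected none. It marks the agents before this segment with $0$, those in it with $1$, and those after it with $2$. In each later sweep it objects unless the marks are met in nondecreasing order and the agents marked $1$ form exactly one segment.

\begin{lemma}\label{lem:segments}
The segment test never objects to an orderly transcript. If a transcript with at least two rounds is clean, then under every assignment of agents all sweeps have the same sequence of segments, as sets of agents, and each segment is a union of groups.
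\end{lemma}
\begin{proof}
In an orderly transcript the segments are the groups in a fixed order, which proves the first statement.

Fix an assignment for a clean transcript. The test passes whichever segment is selected. So each segment of sweep $0$ is a segment of every later sweep and is preceded there by the same agents. The sequences of segments therefore coincide. Suppose that two agents of one group lie in different segments. Exchanging them in sweep $1$ only gives another assignment for the same transcript. Under it sweeps $0$ and $1$ have different sequences of segments, contrary to what was just proved.
\end{proof}

\subsection{The computation test}

The order of the agents inside a segment may change from sweep to sweep. The referee can nevertheless count.

\begin{lemma}\label{lem:counter}
There is a referee program, depending only on $k$, with the following property. Suppose that all sweeps have the same sequence of segments, with sizes $\nu$, and let $m=N(\nu)^k$. The program keeps a counter modulo $m$, increments it in every sweep after sweep $0$, and knows at the end of each round whether it equals $0$ or $m-1$. The initial value can be $0$ or can be chosen nondeterministically among all $m$ values. The program makes guesses. Correct guesses are always available, and a wrong guess makes it retire before it can object.
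\end{lemma}
\begin{proof}
A \emph{track} consists of one bit in each cell. If segment $j$ contains $d_j$ ones, the value of the track is
\[
\sum_j d_j\prod_{i<j}(\nu_i+1).
\]
This is a mixed-radix representation of the numbers $0,\dots,N(\nu)-1$, and it does not depend on the order within segments.

To increment a track modulo $N(\nu)$, the referee starts the sweep with a carry. When it opens a segment while holding the carry, it guesses whether all bits there are $1$. If it guesses so, it sets them to $0$, verifies that they were all $1$, and keeps the carry. Otherwise it changes the first $0$ to $1$, verifies that there was one, and drops the carry. It retires if a verification fails. During every sweep it also records whether the bits left on the track are all $0$ or all $1$.

The counter consists of $k$ tracks, used as digits in base $N(\nu)$. A track is incremented exactly when all lower tracks were all $1$ after the preceding sweep. In sweep $0$ the referee either leaves all bits at $0$ or writes arbitrary bits.
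\end{proof}

The computation test uses two such counters and one further track. We describe their meaning under the hypothesis of Lemma~\ref{lem:counter}.

The \emph{position counter} starts at $0$. At the end of round $t$ it equals $t\bmod m$. So the referee recognizes the borders between configurations and knows whether $t<m$.

The \emph{secret counter} starts at an arbitrary value. It is $0$ exactly in the rounds $t\equiv p\pmod m$, where $p$ is any position that the referee wishes to inspect.

On the \emph{input track} the referee changes the first $0$ that it meets to $1$ in every sweep, including sweep $0$. The segments thus fill up in order, by one bit per round. For $t<n$, letter $t$ of $\operatorname{code}(\nu)$, counting from $0$, is $1$ exactly when sweep $t$ fills a segment. The referee detects this by finding no further $0$ in that segment. For $t\ge n$ it finds no $0$ at all. Hence in each round $t<m$ it knows symbol $t$ of $\kappa_0$.

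Unless it has retired, the referee objects at the end of round $t$ in three cases:
\begin{itemize}
\item[(C1)] $w_t$ contains the rejecting state;
\item[(C2)] $t<m$ and $w_t$ is not symbol $t$ of $\kappa_0$;
\item[(C3)] $t\ge m$, the secret counter is $0$, and
\[
w_t\ne\rho(e,b,w_{t-m-1},w_{t-m},w_{t-m+1}).
\]
\end{itemize}
In (C3), $(e,b)$ comes from the last round of the preceding block of $m$ rounds, and a neighbor outside that block is replaced by the end marker. Finite memory suffices. The referee keeps the last announced symbol, the symbols around the two most recent zeros of the secret counter, and the pair $(e,b)$.

\begin{proof}[Proof of Proposition~\ref{prop:referee}]
(i) Let the transcript be orderly and correct. The segment test does not object, by Lemma~\ref{lem:segments}. All sweeps have the same segments, so the counters and the input track behave as described until the referee retires. By correctness, none of (C1)--(C3) occurs.

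(ii) Let the transcript be clean and have at least two rounds. By Lemma~\ref{lem:segments}, $\lambda$ refines its shape $\nu$, and the hypothesis of Lemma~\ref{lem:counter} holds under every assignment of agents. For each $p\in\{0,\dots,m-1\}$ there is an execution of the computation test that inspects position $p$ and always guesses correctly. None of these executions objects. By (C2), the first block agrees with $\kappa_0$. If block $j$ is $\kappa_j$, then (C3), applied for every $p$, shows that block $j+1$ agrees with $\kappa_{j+1}$ as far as it has been announced. By (C1), the rejecting state does not appear. Hence the transcript is correct.
\end{proof}

\section{Conclusion}\label{sec:concl}

For partially observed copies of one template without shared events, under a regular specification on template events, we have characterized the possible sets of solvable groupings. For prefix-closed specifications we have also characterized the possible loss sets of safe scalable supervisors. In each case, closure under refinement and a resource bound in $\prod_i(\lambda_i+1)$ are the only constraints. A synthesis method that finds a valid monolithic supervisor whenever one exists, and reports failure otherwise, must therefore take doubly exponential time in the number of agents on some fixed problem. Methods whose cost does not depend on that number have to restrict the problems or give up completeness.

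These are worst-case results. The templates that we construct are artificial, and the number of agents is fixed during a run. It remains to find broad structural classes of templates with smaller cost, and to determine which sets arise when agents may join or leave during operation.

\end{document}
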